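# The Largest Uniform Improvement on the Unbiased Estimator of a Bounded Squared Mean

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the mean of a normal variable with unit variance lies in $[-a,a]$. We show that the largest amount by which the quadratic risk of the unbiased estimator of the squared mean can be lowered on the whole interval is $16\pi^2/(\log a+O(1))^2$ as $a\to\infty$. This is a case of a formula for any nonzero quadratic form on any convex body symmetric about the origin. Its relative error tends to zero, uniformly in the form, the body and the dimension, as the noise becomes small in the norm of the body. We apply it to quadratic functionals with polynomially decaying square-summable weights, and to estimation of many squared means.

*AMS subject classification.* Primary 62C20. Secondary 62F10, 62G05.

*Key words and phrases.* Bounded normal mean; convex body; least favorable prior; minimax regret; quadratic functionals; unbiased estimation.

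## 1 Introduction

Let $Y\sim N(\theta,1)$ with $|\theta|\le a$. Fan and Gijbels (1992) proved that the minimax risk for $\theta^2$ is $4a^2(1+o(1))$ as $a\to\infty$. Thus the unbiased estimator $Y^2-1$, whose risk is $4\theta^2+2$, cannot be improved to first order in the worst case. This conclusion is driven by means near $\pm a$. We ask instead how much can be gained at all means at once:

$$\Delta(a)=\sup_\delta\inf_{|\theta|\le a}\left\{4\theta^2+2-E_\theta(\delta(Y)-\theta^2)^2\right\}.$$

The answer is

$$\Delta(a)=\frac{16\pi^2}{(\log a+O(1))^2},\qquad a\to\infty. \tag{1.1}$$

We treat the question in any finite dimension $d$. Let $Y=x+\sigma Z$, where $Z\sim N(0,I_d)$ and $x$ belongs to the unit ball $\Sigma$ of an arbitrary norm $N$. The estimand is $Q(x)=\sum\lambda_jx_j^2$, with weights of any signs, not all zero. Since $N$ is arbitrary, a rotation reduces every nonzero quadratic form to this case. The unbiased estimator $U=\sum\lambda_j(Y_j^2-\sigma^2)$ has risk

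$$4\sigma^2\sum\lambda_j^2x_j^2+2\sigma^4\sum\lambda_j^2, \tag{1.2}$$

and the largest uniform improvement on it is

$$\Delta=\sup_\delta\inf_{x\in\Sigma}\left\{E_x(U-Q(x))^2-E_x(\delta(Y)-Q(x))^2\right\}. \tag{1.3}$$

In Section 2 we show that $\Delta\sim4\pi^2\sigma^4/T^2$ whenever $\sigma EN(Z)\to0$, however $d$, $\lambda$ and $N$ vary. Here $T$ is the time that the flow $\dot x_j=2|\lambda_j|x_j$ needs to stretch the noise to the size of $\Sigma$. The lower bound on the risk comes from a curve of Gaussian priors, which replaces the line segments used by Fan and Gijbels. Section 3 contains two applications. One is an expansion of the minimax excess over the information bound in the sequence model. The other is an ordinary minimax risk in which the logarithmic term appears.

The closest earlier results concern $\theta$ itself. There the unbiased estimator has constant risk, and Levit (1980) and Bickel (1981) showed that the largest uniform improvement is asymptotic to $\pi^2/a^2$. This is $4\pi^2/T^2$ with $T=2a$, the time in which the gradient flow of the estimand crosses the interval. Levit (1986) connected second-order optimality with Schrödinger operators, and Sudijono, Dobriban and Tchetgen Tchetgen (2026) give a recent second-order expansion in another problem. For a quadratic estimand the gradient vanishes at the origin, so the crossing time is infinite and the noise has to determine it. For improved estimators of an unrestricted noncentrality parameter see Saxena and Alam (1982) and Chow (1987). For rates and first-order efficiency in estimating quadratic functionals see Donoho and Nussbaum (1990), Fan (1991) and Cai and Low (2005). We know of no earlier determination of the order of $\Delta(a)$.

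Our proofs use the squared sine prior of Levit and Bickel, an argument of van Trees type (Gill and Levit (1995)), and the integration by parts of Stein (1981). The use of a diffusion to study improvability goes back to Brown (1971). The logarithmic time $T$ and the function built in Lemma 3 are analogous to the Ehrenfest time and the escape functions of semiclassical analysis; see Gérard and Sjöstrand (1987) for the latter.

## 2 Main result

Products and functions of vectors are taken coordinatewise. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Put

$$[v]=EN(vZ),\qquad M(t)=\sigma\,[e^{2|\lambda|t}],\qquad L=-\log M(0).$$

By Lemma 1 below, $M$ is nondecreasing, log-convex and unbounded. If $L>0$, there is therefore a unique $T>0$ with $M(T)=1$.

**Theorem 1.** *There are absolute constants $L_0$ and $C$ such that, for every dimension $d$, norm $N$, vector $\lambda\neq0$ and $\sigma>0$ for which $L\ge L_0$,*

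$$\left|\frac{\Delta\,T^2}{4\pi^2\sigma^4}-1\right|\le\frac CL. \tag{2.1}$$

For $d=\lambda=\sigma=1$ and $\Sigma=[-a,a]$ we have $2T=L=\log(a\sqrt{\pi/2})$, which gives (1.1). The order $1/L$ in (2.1) is best possible; see the remark after Lemma 2. The constants supplied by the proof are large, so it gives no numerical approximation for moderate $a$.

**Proof.** Below, $C$ denotes an absolute constant that may change from line to line, and $L$ exceeds a suitable absolute constant. By rescaling we take $\sigma=1$. Write an estimator as $U-h(Y)$. Its gain over $U$ is

$$g_h(x)=E_x\{2(U-Q(x))h(Y)-h^2(Y)\}. \tag{2.2}$$

Lemma 2 provides a prior on $\Sigma$ under which no average gain exceeds $4\pi^2T^{-2}(1+C/L)$. This is one half of (2.1).

For the other half, note that $\Delta T^2$ and $L$ are unchanged when $\lambda$ is multiplied by a nonzero constant. Let $\iota_j=1_{(\lambda_j\ge0)}$ and $M_+(t)=[\iota e^{2\lambda t}]$. By the triangle inequality we may assume $M_+(T)\ge1/2$, after changing the sign of $\lambda$ if necessary. The function $M_+$ is log-convex, with $M_+(0)\le e^{-L}$ and $M_+(T)\le1$. Hence $M_+(T_1)=100$ for some $T_1>T$, and

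$$1/2\le M_+(T)\le100\,e^{-L(1-T/T_1)}.$$

It follows that $T/T_1\ge1-6/L$. Multiply $\lambda$ by the positive constant that makes $T_1=L$. It now suffices to find $h$ such that

$$\inf_{x\in\Sigma}g_h(x)\ge4\pi^2L^{-2}(1-C/L). \tag{2.3}$$

For this purpose divide $N$, and with it $[\cdot]$, by 100, keeping $\Sigma$ and $L$ as they are. With $\mathbf 1=(1,\dots,1)$, we then have

$$N\le0.01\ \text{on }\Sigma,\qquad[\mathbf 1]=0.01e^{-L},\qquad[\iota e^{2\lambda L}]=1,\qquad[\iota e^{2\lambda t}]\le e^{t-L}\quad(0\le t\le L), \tag{2.4}$$

the last by log-convexity. Lemmas 3 and 4 derive (2.3) from (2.4). □

**Lemma 1.** *(a) The map $[\cdot]$ is a norm, and $[v]\le[w]$ if $|v|\le|w|$. For nonzero $v\ge0$ and any vector $\mu$, the function $t\mapsto[ve^{\mu t}]$ is log-convex.*

*(b) For all $v,y\in\mathbb R^d$,*

$$N(vy)\le\sqrt{\pi/2}\,[v]\,\|y\|,\qquad\|N(vZ)\|_2\le\sqrt3\,[v],\qquad\|N(vZ)\|_4\le3[v].$$

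**Proof.** Clearly $[\cdot]$ is a norm invariant under sign changes of the coordinates, so it is monotone. For $v,w\ge0$ and $0<\alpha<1$ we have $v^\alpha w^{1-\alpha}\le\alpha v+(1-\alpha)w$. Normalizing to $[v]=[w]=1$ gives $[v^\alpha w^{1-\alpha}]\le[v]^\alpha[w]^{1-\alpha}$, which proves (a).

For $y\ne0$, choose a linear functional $f$ with $|f|\le N$ and $f(vy)=N(vy)$. The centered normal variable $f(vZ)$ has standard deviation at least $N(vy)/\|y\|$ and mean absolute value at most $[v]$. This proves the first bound in (b). The Gaussian Poincaré inequality, $\operatorname{Var}F(Z)\le E\|\nabla F(Z)\|^2$, now gives $EN^2(vZ)\le(1+\pi/2)[v]^2$. Applied to $F=N^2(v\,\cdot)$, it gives $EN^4(vZ)\le(9+6\pi)[v]^4$. □

**Lemma 2.** *In the setting of Theorem 1 with $\sigma=1$, there is a prior $\Pi$ on $\Sigma$ such that, for every $h$,*

$$\int g_h\,d\Pi\le4\pi^2T^{-2}(1+C/L).$$

**Proof.** For $0\le t\le T$, put $m_j=e^{2\lambda_jt}$ if $\lambda_j\ge0$, and $m_j=e^{2|\lambda_j|(T-t)}$ otherwise. Let $s_j=m_j^2-1/2$. With a dot denoting $d/dt$,

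$$m_j^2/2\le s_j\le m_j^2,\qquad\dot s_j=2\lambda_j(1+2s_j).$$

Let $X=X_t=\sqrt s\,\xi$, where $\xi\sim N(0,I_d)$ is independent of $Z$, and let $Y=X+Z$. Then $\dot X_j=\lambda_j(2X_j+X_j/s_j)$. Put $\psi=(1-N)_+$ and $u(t)=\sin(\pi t/T)$, and define

$$\Pi(A)=\frac1\kappa\int_0^Tu^2\,E\{\psi^2(X_t)1_A(X_t)\}\,dt,\qquad\kappa=\int_0^Tu^2\,E\psi^2(X_t)\,dt. \tag{2.5}$$

The average gain is continuous in $h$ in the $L^2$ space of the marginal law of the observation, and equals $-\infty$ outside that space. We may therefore take $h$ smooth with compact support.

In what follows $h$ is evaluated at $Y$, while $\psi$ and $\chi=\psi^2$ are evaluated at $X$. Since $\chi$ is Lipschitz and $X$ has a density, dominated convergence gives

$$\frac d{dt}E(\chi h)=E(h\,\dot X\cdot\nabla\chi)+\sum_j\lambda_jE\{\chi\,(2X_j+X_j/s_j)\,\partial_jh\}.$$

Integrating by parts first in $X_j$ and then in $Z_j$, we get

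$$E\{\chi\,(X_j/s_j)\,\partial_jh\}=E\{\partial_j\chi\,\partial_jh+\chi\,\partial_j^2h\}=E\{hZ_j\,\partial_j\chi+\chi h\,(Z_j^2-1)\}.$$

Also $E(\chi X_j\partial_jh)=E(\chi X_jZ_jh)$, and $U-Q(X)=\sum\lambda_j(2X_jZ_j+Z_j^2-1)$. With $V=\dot X+\lambda Z$, it follows that

$$\frac d{dt}E(\psi^2h)=E\{\psi^2(U-Q(X))h\}+2E(h\psi\,V\cdot\nabla\psi).$$

Insert this into (2.2) and integrate by parts in $t$, using $u(0)=u(T)=0$. This yields

$$\begin{aligned}\kappa\int g_h\,d\Pi&=\int_0^TE\left\{-4(\dot u\psi+uV\cdot\nabla\psi)\,u\psi h-(u\psi h)^2\right\}dt\\&\le4\int_0^TE(\dot u\psi+uV\cdot\nabla\psi)^2\,dt.\end{aligned} \tag{2.6}$$

It remains to bound the effect of the cutoff $\psi$. By log-convexity, $M(t)\le e^{-L(T-t)/T}$. Since $|\lambda_j|(T-t)\le e^{|\lambda_j|(T-t)}$,

$$(T-t)\,[\lambda e^{2|\lambda|t}]\le M\big((T+t)/2\big)\le e^{-L(T-t)/(2T)}.$$

Let $\varepsilon(t)=e^{-Lt/(2T)}+e^{-L(T-t)/(2T)}$, so that $\varepsilon\le2$ and $\int_0^T\varepsilon\,dt\le4T/L$. We have $m\le e^{2|\lambda|t}+e^{2|\lambda|(T-t)}$ and $u\le\pi\min(t,T-t)/T$. Therefore

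$$EN(X)\le[m]\le\varepsilon,\qquad u\,[\lambda m]\le\pi\varepsilon/T.$$

The coordinates of $V$ are independent centered normal variables, with variances $\lambda_j^2(4m_j^4/s_j+1)\le9\lambda_j^2m_j^2$. As $|V\cdot\nabla\psi|\le N(V)$, Lemma 1 gives $\|uV\cdot\nabla\psi\|_2\le C\varepsilon/T$. Hence the right side of (2.6) is at most

$$4\int_0^T(|\dot u|+C\varepsilon/T)^2\,dt\le\frac{2\pi^2}T+\frac C{TL}.$$

Finally, $\psi^2\ge1-2N$ implies $\kappa\ge T/2-8T/L$. Division by $\kappa$ completes the proof. □

**Remark.** The derivation of (2.6) works for any Lipschitz $\psi$ vanishing outside $\Sigma$, and on any compact time interval where $s>0$, with the sine fitted to that interval. Take $\lambda=\mathbf 1$ and $N(x)=\|x\|/\sqrt{\alpha d}$, with $\alpha$ large and fixed. As $d\to\infty$, $T=L/2$ tends to $T_0=\frac14\log\alpha$.

On $[-1/8,T_0]$ we have $0<s_j\le\alpha-1/2$. Let $\psi$ be a fixed Lipschitz function of $N$ that equals 1 for $N^2\le1-1/(4\alpha)$ and 0 for $N\ge1$. The probability that $N^2(X)\ge1-1/(4\alpha)$ tends to zero uniformly in $t$, and $\|N(V)\|_4$ stays bounded. So (2.6) gives

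$$\limsup_{d\to\infty}\Delta\le\frac{4\pi^2}{(T_0+1/8)^2}.$$

Thus a relative error of order $1/L$ does occur in (2.1).

We turn to the construction of the estimator. Define

$$\mathcal Df=\sum_j\lambda_j(2y_j\partial_jf-\partial_j^2f),\qquad\Gamma_\pm(f)=\sum_{j:\ \pm\lambda_j>0}|\lambda_j|(\partial_jf)^2.$$

If $h$ is smooth and bounded, with bounded first and second derivatives, integration by parts in (2.2) gives

$$g_h(x)=E_x\{2\mathcal Dh(Y)-h^2(Y)\}. \tag{2.7}$$

We also have the chain rule

$$\mathcal D(F\circ f)=F'(f)\,\mathcal Df-F''(f)\{\Gamma_+(f)-\Gamma_-(f)\}. \tag{2.8}$$

We shall use the inequality of Anderson (1955) in the following form. If $\zeta$ is a centered normal vector and $\Phi$ is a bounded nondecreasing function of a norm, then $E\Phi(cy+\zeta)$ is nondecreasing in $c\ge0$ for each $y$.

**Lemma 3.** *Assume (2.4). There are an absolute constant $r\ge1$ and smooth functions $G_1,G_2$ with bounded first and second derivatives such that, with $G=G_1+G_2$,*

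$$0\le G_1\le15r,\qquad0\le G_2\le30e^{L/2},\qquad\Gamma_-(G)\le4Le^{-L}. \tag{2.9}$$

*Moreover, for each $x\in\Sigma$ and $Y=x+Z$,*

$$|G(Y)-G(x)|\le W,\qquad\mathcal DG(Y)\ge\tfrac12G_2(Y)+0.04+\eta, \tag{2.10}$$

*for random variables satisfying $\|W\|_4\le12$, $\|\eta\|_4\le15$ and $E\eta\ge0.05$.*

**Proof.** Put $b=\iota e^{4\lambda L}$ and $\Phi=\min(N,15)$. For $0\le t\le L$, let

$$\nu_j(t)=1+\tfrac12(b_j-e^{4\lambda_jt})\ge\tfrac12,\qquad\varphi_t(y)=E\,\Phi\big(e^{2\lambda t}y+\sqrt{\nu(t)}\,\xi\big),$$

where $\xi\sim N(0,I_d)$. These functions are smooth and take values in $[0,15]$. Their derivatives in $y$ are bounded uniformly in $t$. The heat equation and $\dot\nu_j=-2\lambda_je^{4\lambda_jt}$ give

$$\mathcal D\varphi_t=\partial_t\varphi_t. \tag{2.11}$$

Furthermore,

$$|\varphi_t(y+z)-\varphi_t(y)|\le N(e^{2\lambda t}z). \tag{2.12}$$

By Lemma 1(b), this implies $\|v\nabla\varphi_t\|\le2[ve^{2\lambda t}]$ for every vector $v$. If $\lambda_j\ge0$ and $t\le L-1$, then $\sqrt{\lambda_j}\le e^{\lambda_j(L-t)}$. If $\lambda_j<0$, then $\sqrt{|\lambda_j|}\,e^{2\lambda_jt}\le t^{-1/2}$. Thus (2.4) yields

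$$\Gamma_+(\varphi_t)\le4e^{t-L}\quad(t\le L-1),\qquad\Gamma_-(\varphi_t)^{1/2}\le t^{-1/2}e^{-L}\quad(t>0). \tag{2.13}$$

Next we compare the two ends of the family. Since $\sqrt{\nu(0)}\le\mathbf 1+\sqrt{b/2}$ and $[\sqrt b]=1$,

$$\varphi_0(Y)\le N(x)+N(Z)+0.01+2^{-1/2}\le0.73+N(Z). \tag{2.14}$$

On the other hand, $E\varphi_L(Y)$ is the mean of $\Phi$ at a normal vector whose coordinates are independent with variances at least $b_j$. Write that vector as $\sqrt b\,\xi$ plus an independent term, and apply Anderson's inequality conditionally on that term. As $\Phi\ge N-N^2/60$, Lemma 1(b) gives

$$E\varphi_L(Y)\ge E\Phi(\sqrt b\,\xi)\ge1-3/60=0.95. \tag{2.15}$$

Fix a smooth convex function $\Psi$ with $\Psi(z)=0$ for $z\le0.75$ and $\Psi(z)=z-0.8$ for $z\ge0.85$. Then $0\le\Psi'\le1$ and $(z-0.8)_+\le\Psi(z)\le(z-0.75)_+$. Choose $r\ge1$ so that $8e^{-r}\sup\Psi''\le0.05$, and recall that we may assume $L>r$. Define

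$$G_1=\int_{L-r}^L\varphi_t\,dt,\qquad G_2=\int_0^{L-r}e^{(L-r-t)/2}\,\Psi(\varphi_t)\,dt.$$

The first two bounds in (2.9) are immediate. The third follows from (2.13), because

$$\Gamma_-(G)^{1/2}\le e^{L/2}\int_0^Lt^{-1/2}e^{-L}\,dt=2\sqrt L\,e^{-L/2}.$$

By (2.12), the first part of (2.10) holds with

$$W=\int_0^Le^{(L-t)/2}N(e^{2\lambda t}Z)\,dt.$$

Since $[e^{2\lambda t}]\le[\iota e^{2\lambda t}]+[\mathbf 1]\le2e^{t-L}$, Minkowski's inequality and Lemma 1(b) give $\|W\|_4\le12$.

From (2.11), $\mathcal DG_1=\varphi_L-\varphi_{L-r}$. For $G_2$, apply (2.8) and (2.11), integrate by parts in $t$, and bound the term containing $\Gamma_+$ by (2.13). The result is

$$\mathcal DG_2\ge\Psi(\varphi_{L-r})-e^{(L-r)/2}\Psi(\varphi_0)+\tfrac12G_2-0.05.$$

Now $\Psi(\varphi_{L-r})-\varphi_{L-r}\ge-0.8$, and (2.14) gives $\Psi(\varphi_0(Y))\le N(Z)$. Hence the second part of (2.10) holds with

$$\eta=\varphi_L(Y)-0.89-e^{L/2}N(Z).$$

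The bounds on $\eta$ follow from (2.4), (2.15) and Lemma 1(b). □

**Lemma 4.** *Assume (2.4). There is an increasing function $h$ of $G$ with $|h|\le1/2$ that satisfies (2.3).*

**Proof.** Let $K=\max(15r,10^6)$. By (2.9), $K+G$ takes values in $[K,3Ke^{L/2}]$. On this interval define

$$S(z)=204K+\int_K^z\Big(\frac2w+\frac{100K^2}{w^2}\Big)dw,\qquad H(z)=-\omega\cot\frac{\omega S(z)}2,$$

where $\omega=2\pi/L_1$ and $L_1=L+510K$. We take $h=H(K+G)$.

Since $S\le304K+L+3$, both $S$ and $L_1-S$ are at least $204K$. The bound $|\cot z|\le1/\min(z,\pi-z)$ on $(0,\pi)$ then gives $|H|\le1/(102K)$. Differentiation gives

$$2H'=(\omega^2+H^2)S',\qquad\frac{zH''}{H'}=\frac{zS''}{S'}+zS'H. \tag{2.16}$$

Here $-2\le zS''/S'\le-1$ and $0<zS'\le102K$. Consequently,

$$H'>0,\qquad-3\le zH''/H'\le0,\qquad|H''|\le1. \tag{2.17}$$

At $z=K+G$ we have $z\le2K+G_2$, and therefore

$$S'(z)\left(\tfrac12G_2+0.04\right)\ge\frac{G_2}z+\frac{2K(G_2+2K)}{z^2}\ge\frac{G_2+2K}z\ge1. \tag{2.18}$$

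Fix $x\in\Sigma$ and apply (2.8) to $h$. The term containing $\Gamma_+(G)$ is nonnegative because $H$ is concave. Using (2.9), (2.10) and (2.16)–(2.18), we obtain at the point $Y$

$$\begin{aligned}2\mathcal Dh-h^2&\ge(\omega^2+H^2)\,S'\cdot\left(\tfrac12G_2+0.04\right)+2H'\eta-8Le^{-L}-H^2\\&\ge\omega^2+2H'\eta-8Le^{-L}.\end{aligned}$$

It remains to show that $E(H'\eta)\ge0$. The ratio of $K+G(Y)$ to $K+G(x)$ lies between $(1+W/K)^{-1}$ and $1+W/K$. By (2.17),

$$\left|\frac{H'(K+G(Y))}{H'(K+G(x))}-1\right|\le(1+W/K)^3-1\le\frac{(1+W)^3}K.$$

Hölder's inequality now gives

$$E\{H'(K+G(Y))\,\eta\}\ge H'(K+G(x))\left(0.05-13^3\cdot15/K\right)\ge0.$$

By (2.7), $g_h(x)\ge4\pi^2/(L+510K)^2-8Le^{-L}$, which implies (2.3). □

## 3 Application

For $Q(x)=\|x\|^2$ we have $T=L/2$, so Theorem 1 gives

$$\Delta=\frac{16\pi^2\sigma^4}{\{\log(a/(\sigma k_d))+O(1)\}^2}\qquad\text{as }a/(\sigma k_d)\to\infty,$$

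uniformly in $d$. Here $k_d$ equals $d$, $\sqrt d$ or $\sqrt{\log2d}$ according as $\Sigma$ is the $\ell_1$, $\ell_2$ or $\ell_\infty$ ball of radius $a$. In this range the gains available in the separate coordinates do not add up. Of the term $2d\sigma^4$ in (1.2), only $o(\sigma^4)$ can be removed uniformly, however large $d$ is.

Uniformity in $d$ also lets us treat the sequence model

$$Y_j=x_j+\sigma Z_j\quad(j=1,2,\dots),\qquad Q(x)=\sum_{j=1}^\infty\lambda_jx_j^2,$$

with independent standard normal $Z_j$. The information bound at $x$ is $4\sigma^2\sum\lambda_j^2x_j^2$. The next result determines how closely one estimator can follow it on all of $\Sigma$.

**Theorem 2.** *Suppose that $\lambda\ne0$ and $\lambda_j=O(j^{-q})$ for some $q>1/2$, and put $\lambda_*=\max|\lambda_j|$. Let $\Sigma$ be a bounded convex subset of $\ell_2$ which, for some $c,p>0$, contains $\pm cj^{-p}$ times the $j$th unit vector for every $j$. Then, as $\sigma\to0$,*

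$$\inf_\delta\sup_{x\in\Sigma}\Big\{E_x(\delta-Q(x))^2-4\sigma^2\sum\lambda_j^2x_j^2\Big\}=\sigma^4\Big\{2\sum\lambda_j^2-\frac{16\pi^2\lambda_*^2}{(\log(1/\sigma)+O(1))^2}\Big\}, \tag{3.1}$$

*where the $O(1)$ term may depend on $\lambda$ and $\Sigma$.*

**Proof.** The series defining $U$ converges almost surely and in $L^2$, and its risk is (1.2). Choose $k$ with $|\lambda_k|=\lambda_*$. The coordinate $x_k$ is bounded on $\Sigma$, so we may replace $Y_k^2-\sigma^2$ by a rescaled estimator attaining (1.1). The other terms of $U$ are unbiased and independent of $Y_k$. Hence the gain is $\lambda_*^2$ times the scalar gain, which proves the upper bound.

For the lower bound, let $d=\lfloor\sigma^{-1/(2p+2)}\rfloor$. The set $\Sigma$ contains the unit ball $\Sigma_d$ of the norm $N(x)=c^{-1}\sum_{j\le d}j^p|x_j|$ in the first $d$ coordinates. On $\Sigma_d$ the first $d$ observations are sufficient. So the left side of (3.1) is at least $2\sigma^4\sum_{j\le d}\lambda_j^2-\Delta$, with $\Delta$ computed for $\Sigma_d$.

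Only finitely many $|\lambda_j|$ exceed $\lambda_*/2$, and $\sum_{j\le d}j^p\le\sigma^{-1/2}$. Thus, for some $B$ independent of $\sigma$ and $t\ge0$,

$$M(t)\le B\big(\sigma e^{2\lambda_*t}+\sigma^{1/2}e^{\lambda_*t}\big).$$

Therefore $L\ge\frac12\log(1/\sigma)-O(1)$ and $2\lambda_*T\ge\log(1/\sigma)-O(1)$. Theorem 1 gives the required bound on $\Delta$. The omitted sum $\sum_{j>d}\lambda_j^2$ is $O(d^{1-2q})$, which is $o(\log^{-3}(1/\sigma))$. □

The assumption on $\Sigma$ covers Sobolev ellipsoids and hyperrectangles in $\ell_2$ with polynomially decreasing sides. The assumption on $\lambda$ excludes $\sum x_j^2$, for which the series $U$ diverges.

The segments through the origin used by Fan and Gijbels cannot give (3.1) when two or more weights are nonzero. The unbiased estimator for such a segment has risk at most $4\sigma^2Q^2(x)/\|x\|^2+2\lambda_*^2\sigma^4$. By the Cauchy–Schwarz inequality, this exceeds the information bound by at most $2\lambda_*^2\sigma^4$.

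Our last result concerns an ordinary minimax risk. For $Y\sim N(x,I_n)$, let

$$R_n(\tau)=\inf_\delta\sup_{\|x\|^2\le n\tau^2}\frac1n\sum_{j=1}^nE_x\big(\delta_j(Y)-x_j^2\big)^2.$$

Products of the priors of Fan and Gijbels on the cube $[-\tau,\tau]^n$ give the lower bound $4\tau^2(1+o(1))$. For large $n$, we determine the risk up to an error that vanishes as $\tau\to\infty$.

**Theorem 3.** *Put $A_\tau=\log\tau+\frac32\log\log\tau$. As $\tau\to\infty$, both $\liminf_{n\to\infty}R_n(\tau)$ and $\sup_nR_n(\tau)$ equal*

$$4\tau^2+2-\frac{16\pi^2}{A_\tau^2}+O(A_\tau^{-3}).$$

**Proof.** Apply Lemma 4 to the scalar problem with $a=e^{A_\tau}$. The normalization leading to (2.4) multiplies $\lambda=1$ by $T_1/L\ge1/2$. Undoing it, we obtain $h$ with $|h|\le1$ and $g_h\ge\gamma$ on $[-a,a]$, where

$$\gamma=16\pi^2A_\tau^{-2}-CA_\tau^{-3}\le1.$$

By Anderson's inequality, each $\varphi_t$ is a nondecreasing function of $|y|$, and hence so is $h$. Thus $\operatorname{Cov}_\theta(Y^2,h(Y))\ge0$, and (2.2) gives $g_h\ge-1$ on the whole line. It follows that $g_h(\theta)\ge\gamma-2\theta^2/a^2$ for all $\theta$. Using $Y_j^2-1-h(Y_j)$ in each coordinate, we get for every $n$

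$$R_n(\tau)\le4\tau^2+2-\gamma+2\tau^2/a^2.$$

Since $\tau^2/a^2=\log^{-3}\tau$, this is the upper bound.

For the lower bound, let $\Pi_a$ be the prior (2.5) for the scalar problem on $[-a,a]$, and let $\mu(a)$ be its second moment. Here $e^{2T}=a\sqrt{\pi/2}$, and $\kappa$ is of order $T$. Hence

$$\mu(a)\le\frac C{T^3}\int_0^T(T-t)^2e^{4t}\,dt\le\frac{Ca^2}{\log^3a}.$$

The interval $T-2\le t\le T-1$ gives a lower bound of the same order. Indeed, on it $u^2$ is of order $T^{-2}$, and the variance of $X_t/a$ is bounded away from zero and infinity.

As $\mu$ is continuous, for large $\tau$ we can choose $a$ with $\mu(a)=\tau^2-A_\tau^{-3}$. Then $\log a=A_\tau+O(1)$. By Lemma 2, the Bayes risk $B_a$ of $\Pi_a$ satisfies

$$B_a\ge4\mu(a)+2-16\pi^2A_\tau^{-2}-CA_\tau^{-3}.$$

Now restrict $x$ to the part of the ball that lies in $[-a,a]^n$. We may then assume $0\le\delta_j\le a^2$, so that the average loss is at most $a^4$ on the whole cube. Giving the coordinates independent priors $\Pi_a$, we find

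$$R_n(\tau)\ge B_a-a^4\,\Pi_a^{\otimes n}\{\|x\|^2>n\tau^2\}.$$

Since $\mu(a)<\tau^2$, the last probability tends to zero as $n\to\infty$. □
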